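\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\allowdisplaybreaks
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{{\bf 1}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\g}{{\bf g}}
\newcommand{\uu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newtheorem{ass}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\pb}{\noindent\textbf{Proof.} }
\newcommand{\pe}{\hfill\rule{4pt}{8pt}}

\begin{document}
\title{A Reciprocity Condition for Linear Distributed Optimization Methods with Private Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: This paper concerns distributed convex optimization over strongly connected digraphs when each agent has its own constraint set. We first prove that, in dimension at least three, the projected primal-dual $\e$-subgradient method solves all strictly feasible Lipschitz problems if and only if the weights are symmetric. If the weights are not reversible, then for any fixed gains it diverges on some such problem. We then consider all linear time-invariant protocols that start from zero and use one projection and one gradient per agent and iteration. If such a protocol solves all problems of a normalized smooth class in dimension at least three, an explicit matrix of its steady-state gains must be symmetric. It follows that a protocol relaying estimates over at most $r$ hops can succeed exactly when the pairs of agents that reach each other within $r$ hops form a connected graph. Finally, in dimension at least four, a fixed rule of this type succeeds on only finitely many directed rings, even if it relays without limit and its step size is retuned for each ring. A closed-form example illustrates the mechanism.

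\section{Introduction}

In many networked estimation, control and learning tasks, agents minimize a sum of private costs subject to private constraints. On undirected graphs, primal-dual methods solve this problem by combining local projections with linear updates \cite{lei,pgextra,nids}. Their gains need no knowledge of the constraint sets. Zhu and Tang \cite{zhu} showed that a projected form of the saddle-point dynamics of \cite{wang} also tolerates inexact subgradients, and they proposed more general graphs as the next question.

On digraphs the known results are more restrictive. Gharesifard and Cort\'es \cite{gc} found a weight-balanced digraph on which the unconstrained dynamics fails, and they restored convergence by a gain that depends on the smoothness of the costs. Other designs assume forms of strong convexity \cite{kia,diging,pushpull,zeng} or a constraint set common to all agents \cite{scutari}. Private constraints have been handled by primal methods with vanishing steps \cite{mai} and by increasingly accurate inner averaging loops \cite{khatana}. This raises the question of whether a linear update with fixed gains can handle private constraints on a digraph as it does on an undirected graph.

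We show that there is a structural obstruction. The accumulated influence of agent $j$ on agent $i$ must equal that of $i$ on $j$, up to a diagonal scaling. We call this property \emph{reciprocity}. Theorem \ref{thm:pd} shows that, in dimension $d\geq3$, it separates convergence from divergence for the primal-dual $\e$-subgradient method. Theorem \ref{thm:lti} shows that it is necessary for every linear time-invariant protocol with one projection and one gradient per agent and iteration, whatever its memory and weights. Theorem \ref{thm:ring} shows that, for $d\geq4$, no fixed rule of this kind works on infinitely many directed rings. In each result the method is fixed first and must then solve a whole class of problems. Nothing negative is claimed for $d\leq2$, which includes the scalar setting in which \cite{zhu} is written.

Several earlier ideas enter the proofs. The instability is a relative of Merkin's theorem, by which nonsymmetric positional forces destabilize oscillators with equal frequencies \cite{merkin}. Our contribution is to build such oscillators from static convex constraints, for an arbitrary protocol. Converse passivity results \cite{colgate} have a similar flavor but test a system against dynamic environments. Linear models of whole classes of algorithms appear in \cite{canonical,ryu}, and the fragility of higher-order consensus on large directed rings is studied in \cite{tegling}. The convergence half of Theorem \ref{thm:pd} is the argument of \cite{zhu} in a weighted norm. To our knowledge, the necessity results are new.

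Section \ref{sec:pre} collects notation and standard facts, and Section \ref{sec:form} describes the problem and the algorithms. The results are proved in Section \ref{sec:main}. Section \ref{sec:ex} works out an example, and Section \ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}

We write $\one$ for the all-one vector, $e_j$ for the $j$th coordinate vector and $\circ$ for the entrywise product. Transposition never includes conjugation. An $N\times N$ matrix $M$ acts on $\x=(x_1,\dots,x_N)$, with $x_i\in\R^d$, by $(M\x)_i=\sum_jM_{ij}x_j$.

\subsection{Graph Theory}

A digraph $\G$ on $N\geq2$ nodes has weights $a_{ij}\geq0$, where $a_{ij}>0$ means that $i$ receives from $j$. Its Laplacian is given by $(L\x)_i=\sum_ja_{ij}(x_i-x_j)$. If $\G$ is strongly connected, then $\ker L=\R\one$, and there is a unique positive vector $\pi$ with $\pi^\top L=0$ and $\pi^\top\one=1$. Put $\Pi=\mathrm{diag}(\pi)$ and $\langle\x,\y\rangle_\pi=\sum_i\pi_ix_i^\top y_i$. Then
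\begin{align}\label{eq:dirichlet}
\langle\x,L\x\rangle_\pi=\frac12\sum_{i,j}\pi_ia_{ij}\|x_i-x_j\|^2 .
\end{align}
The digraph is \emph{reversible} if $\Pi L$ is symmetric. In that case the product of the weights around any cycle is the same in both directions. The \emph{directed ring} is described by the cyclic shift $(S\x)_i=x_{i-1}$.

\subsection{Convex and Complex Analysis}

The projection onto a closed convex set $X$ is denoted by $P_X$. For convex $f$, the set $\partial_\e f(x)$ consists of all $g$ with $f(y)\geq f(x)+g^\top(y-x)-\e$ for every $y$. If $f$ is $c$-Lipschitz on $\R^d$, all such $g$ satisfy $\|g\|\leq c$. We use four standard facts.
\begin{itemize}
\item[(F1)] If nonnegative sequences satisfy $V_{k+1}\leq(1+a_k)V_k-b_k+c_k$ with $\sum(a_k+c_k)<\infty$, then $V_k$ converges and $\sum b_k<\infty$ \cite[Lemma 5.31]{bc}.
\item[(F2)] If $\alpha_k,\Delta_k\geq0$, $\sum\alpha_k=\infty$, $\sum\alpha_k\Delta_k<\infty$ and $|\Delta_{k+1}-\Delta_k|=O(\alpha_k)$, then $\Delta_k\to0$ \cite[Proposition 2]{alber}.
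\item[(F3)] (Hurwitz \cite{duren}) If analytic functions converge uniformly near an isolated zero of their limit, then they eventually have zeros converging to it.
\item[(F4)] (Herglotz \cite{duren}) If $\rho(z)=1+\sum_{n\geq1}c_nz^{-n}$ converges and has nonnegative real part on $|z|>1$, then $\rho(z)=\int\frac{z+\omega}{z-\omega}\,d\mu(\omega)$ for a probability measure $\mu$ on the unit circle.
\end{itemize}
In (F4) we have $|c_n|\leq2$. With $\tau=\mu(\{1\})$, the formula also gives, for real $z>1$,
\begin{align}\label{eq:herglotz}
|(z-1)\rho(z)|\leq z+1,\qquad \mathrm{Re}\,\rho(z)\geq\tau\frac{z+1}{z-1},\qquad \lim_{z\downarrow1}(z-1)\rho(z)=2\tau .
\end{align}

\section{Problem Formulation}\label{sec:form}

Agent $i$ holds a function $f_i\colon\R^d\to\R$ and a set $X_i\subset\R^d$. The network has to solve
\begin{align}\label{eq:problem}
\min\ \sum_{i=1}^Nf_i(x)\qquad\mbox{s.t. }\ x\in X\triangleq\bigcap_{i=1}^NX_i .
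\end{align}

\begin{ass}\label{ass:convex}
Each $f_i$ is convex and Lipschitz. The sets $X_i$ are closed and convex and have a common interior point. Problem \eqref{eq:problem} has a solution.
\end{ass}

\begin{ass}\label{ass:graph}
The digraph $\G$ is strongly connected.
\end{ass}

An algorithm \emph{solves} \eqref{eq:problem} if its estimates $\x(k)$ are bounded and every cluster point has the form $(x^*,\dots,x^*)$ with $x^*$ optimal.

We study two families of algorithms. The first is the projected primal-dual $\e$-subgradient method
\begin{align}\label{eq:pd}
\begin{split}
x_i(k+1)&=P_{X_i}\big[x_i(k)-\alpha_k\big(g_i(k)+a(L\x(k))_i+v_i(k)\big)\big],\\
\vv(k+1)&=\vv(k)+\alpha_kQ\x(k),
\end{split}
\end{align}
where $g_i(k)\in\partial_{\e_k}f_i(x_i(k))$, $a>0$ and $\sum_i\pi_iv_i(0)=0$. The real matrix $Q$ has rank $N-1$ and satisfies $Q\one=0$ and $\pi^\top Q=0$. The method of \cite{zhu} has $a=1$ and $Q=L^2$, with $\vv$ equal to $L$ times its dual variable. The dynamics of \cite{gc} corresponds to $Q=L^2$ with a tuned gain $a$, and that of \cite{kia} to $Q=bL$ with $b>0$. The parameter condition of \cite{zhu} is
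\begin{align}\label{eq:steps}
\alpha_k>0,\qquad\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty,\qquad\sum_k\alpha_k\e_k<\infty .
\end{align}

The second family has constant coefficients and arbitrary finite memory.

\begin{defn}
A \emph{linear protocol} is an iteration
\begin{align}\label{eq:lti}
\begin{split}
\xi(k+1)&=A\xi(k)+B\x(k)+B_g\g(k),\qquad \y(k)=C\xi(k)-\gamma\g(k),\\
x_i(k)&=P_{X_i}[y_i(k)],\qquad g_i(k)=\nabla f_i(x_i(k)),
\end{split}
\end{align}
where $\gamma\geq0$ and the real matrices $A,B,B_g,C$ act identically on each of the $d$ coordinates. It is \emph{universal in $\R^d$} if, started from $\xi(0)=0$, it solves every problem that satisfies Assumption \ref{ass:convex} and whose gradients $\nabla f_i$ are $1$-Lipschitz and bounded by $1$.
\end{defn}

For $\gamma=0$ the iteration is explicit, and for $\gamma>0$ each agent takes a proximal step. Any fixed number of communication rounds per iteration is allowed.

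Let $\uu=\y-\x$ be the projection residual, and write $\hat\x(z)=\sum_{k\geq0}\x(k)z^{-k}$. For large $|z|$, the linear equations in \eqref{eq:lti} give
\begin{align}\label{eq:transfer}
\hat\uu=-K(z)\hat\x+H(z)\hat\g+zC(zI-A)^{-1}\xi(0),
\end{align}
where
$$K(z)=I-C(zI-A)^{-1}B,\qquad H(z)=C(zI-A)^{-1}B_g-\gamma I .$$
The rational matrix $K$ is invertible because $K(\infty)=I$. The protocol has \emph{range $r$} on $\G$ if, for $i\neq j$, we have $K_{ij}\equiv0$ unless a path of length at most $r$ leads from $j$ to $i$. This limits how far an estimate is relayed without passing through another projection. It places no limit on the relaying of gradients.

\section{Main Result}\label{sec:main}

Most of our counterexamples use nearly parallel slabs
\begin{align}\label{eq:slab}
X_i=\{x\colon|n_i^\top(x-x^\circ)|\leq1\},
\end{align}
which share the interior point $x^\circ$. Projection onto $X_i$ moves a point only along $n_i$. The following key lemma chooses the normals so that a growing mode is unaffected by all the projections. For $d>3$, its vectors are padded with zeros.

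\begin{lemma}\label{lem:key}
Let $K(s)$ and $D(s)$ be invertible real rational $N\times N$ matrices, with $D$ diagonal. Suppose that, as $s\to0$,
\begin{align}\label{eq:expansion}
(DK)^{-1}=s^{-1}\big(\one\one^\top+O(s)\big),\qquad DK=s^{-\nu}\big(R+O(s)\big),
\end{align}
where $\nu\geq1$ and $R\neq0$. Suppose also that $\nu\geq2$ or that $R$ is not symmetric positive semidefinite. Then there are a number $s_0$ arbitrarily close to $0$ with $\mathrm{Re}\,s_0>0$, vectors $n_i\in\R^3$ with $1\leq\|n_i\|\leq2$, vectors $m_i\in\C^3$ and numbers $\ell_i\in\C$ such that
\begin{align}\label{eq:mode}
m_i^\top n_i=0,\qquad\sum_im_i^\top(K(s_0)\x)_i=\sum_i\ell_in_i^\top x_i\ \mbox{ for all }\x,\qquad h\triangleq\sum_i\ell_in_i\neq0 .
\end{align}
\end{lemma}

\pb We may assume $D=I$. Indeed, if the vectors $m_i$ work for $DK$, then the vectors $D_{ii}(s_0)m_i$ work for $K$.

We first choose $\Phi\in\R^{N\times2}$ so that $\Phi^\top R\Phi$ has an eigenvalue $\mu\neq0$, with $\mu\notin[0,\infty)$ if $\nu=1$. If $\phi^\top R\phi<0$ for some $\phi$, take $\Phi=[\phi,0]$. If $R$ is symmetric positive semidefinite, then $\nu\geq2$, and we do the same with $\phi^\top R\phi>0$. In the remaining case, $R+R^\top$ is positive semidefinite and $R\neq R^\top$. Then some $\Phi$ satisfies
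$$\Phi^\top R\Phi=\Sigma+\begin{bmatrix}0&c\\-c&0\end{bmatrix},\qquad\Sigma=\Sigma^\top\succeq0,\quad c\neq0 .$$
Multiplying $\Phi$ on the right by a matrix of determinant one preserves $c$. In this way we can make $\Sigma$ a multiple of the identity if it is invertible, and arbitrarily small otherwise. In both cases the eigenvalues become nonreal.

The equation $\zeta^{\nu+1}=-\mu$ now has a root $\zeta_0$ with positive real part. For $\nu=1$ this holds because $\mu\notin[0,\infty)$. For $\nu\geq2$ it holds because consecutive roots are at an angle of at most $2\pi/3$.

Let $G=K^{-1}$ and $\Gamma=\Phi\Phi^\top$. For $t>0$, put $\theta=t^{(\nu+1)/2}$ and
$$M_t(\zeta)=I+\theta^2\big(G(t\zeta)\circ\Gamma\big)K(t\zeta).$$
By \eqref{eq:expansion}, $M_t(\zeta)\to M_0(\zeta)\triangleq I+\zeta^{-\nu-1}\Gamma R$ as $t\downarrow0$, uniformly near $\zeta_0$. The function $\det M_0(\zeta)=\det(I_2+\zeta^{-\nu-1}\Phi^\top R\Phi)$ has an isolated zero at $\zeta_0$. By (F3), there are $\zeta_t\to\zeta_0$ and unit vectors $\ell=\ell(t)$ with $\ell^\top M_t(\zeta_t)=0$. Hence $\ell^\top M_0(\zeta_t)\to0$. If $\Phi^\top\ell=0$, this row vector equals $\ell^\top$ and has norm one. So $\Phi^\top\ell\neq0$ for all small $t$.

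Fix a small $t$ and define
$$s_0=t\zeta_t,\qquad n_i=(\theta\Phi_{i1},\,\theta\Phi_{i2},\,1)^\top,\qquad m_j=\sum_i\ell_iG_{ij}(s_0)\,n_i .$$
Multiplying $\ell^\top M_t(\zeta_t)=0$ on the right by $G(s_0)$ gives $\sum_i\ell_iG_{ij}(s_0)(1+\theta^2\Gamma_{ij})=0$ for every $j$. This says that $m_j^\top n_j=0$. The second identity in \eqref{eq:mode} follows from $GK=I$. The first two coordinates of $h$ form the nonzero vector $\theta\Phi^\top\ell$.
\pe

\medskip
We first apply the lemma to the primal-dual method.

\begin{theorem}\label{thm:pd}
Suppose Assumption \ref{ass:graph} holds, and consider algorithm \eqref{eq:pd}.
\begin{itemize}
\item[1)] Let $\Pi Q$ be symmetric positive semidefinite. Suppose Assumption \ref{ass:convex} and \eqref{eq:steps} hold and $\sum_i\pi_if_i$ attains its minimum on $X$. Then the iterates are bounded, $x_i(k)-x_j(k)\to0$, and every cluster point of $x_i(k)$ minimizes $\sum_i\pi_if_i$ on $X$.
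\item[2)] Let $\Pi Q$ fail to be symmetric positive semidefinite, and let $d\geq3$. For every initial state and every $c>0$, there are slabs \eqref{eq:slab} for which
$$\sup_k\max_{i,j}\|x_i(k)-x_j(k)\|=\infty .$$
This holds for all $c$-Lipschitz convex costs, all $\e_k\geq0$, all choices of the $g_i(k)$, and all step sizes $\alpha_k\in(0,c]$ with $\sum_k\alpha_k=\infty$.
\end{itemize}
\end{theorem}

\pb 1) Let $x^*$ minimize $\sum_i\pi_if_i$ on $X$, and put $\x^*=(x^*,\dots,x^*)$. The sets have a common interior point, so the subdifferential sum rule applies. It gives vectors $v_i^*$ with $\sum_i\pi_iv_i^*=0$ such that $x^*$ minimizes $f_i(x)+v_i^{*\top}x$ on $X_i$. Define
$$\Delta(\x)=\sum_i\pi_i\big[f_i(x_i)-f_i(x^*)+v_i^{*\top}(x_i-x^*)\big]+a\langle\x,L\x\rangle_\pi .$$
Every term of $\Delta(\x(k))$ is nonnegative for $k\geq1$.

The vector $\vv(k)$ stays in the subspace $\sum_i\pi_iv_i=0$. On this subspace, $Q$ is self-adjoint and positive definite for $\langle\cdot,\cdot\rangle_\pi$. Using its inverse there, put
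$$V_k=\|\x(k)-\x^*\|_\pi^2+\langle\vv(k)-\vv^*,\,Q^{-1}(\vv(k)-\vv^*)\rangle_\pi .$$
Expand $V_{k+1}$ and use the nonexpansiveness of the projections. The terms $\pm2\alpha_k\langle\vv(k)-\vv^*,\x(k)-\x^*\rangle_\pi$ cancel. For some constant $c_0$, we obtain
\begin{align*}
V_{k+1}&\leq V_k-2\alpha_k\langle\g(k)+\vv^*+aL\x(k),\,\x(k)-\x^*\rangle_\pi+c_0\alpha_k^2(1+V_k)\\
&\leq(1+c_0\alpha_k^2)V_k-2\alpha_k\Delta(\x(k))+2\alpha_k\e_k+c_0\alpha_k^2 .
\end{align*}
By (F1), the iterates are bounded and $\sum_k\alpha_k\Delta(\x(k))<\infty$. Hence $\|\x(k+1)-\x(k)\|=O(\alpha_k)$. Since $\Delta$ is Lipschitz on bounded sets, (F2) gives $\Delta(\x(k))\to0$. By \eqref{eq:dirichlet}, the disagreement vanishes. Any cluster point $\bar x$ of $x_i(k)$ therefore lies in $X$ and satisfies $\sum_i\pi_i[f_i(\bar x)-f_i(x^*)]=0$.

2) Let $K(s)=sI+aL+Q/s$. The complementary subspaces $\R\one$ and $\{v\colon\pi^\top v=0\}$ are invariant under $L$ and $Q$. On the first, $K(s)=sI$. On the second, $Q$ is invertible, so $K(s)^{-1}=O(s)$. Thus $K(s)^{-1}=\one\pi^\top/s+O(s)$, and Lemma \ref{lem:key} applies with $D=\Pi$, $\nu=1$ and $R=\Pi Q$. Use its normals in \eqref{eq:slab}, and put
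$$w(k)=\sum_im_i^\top\Big(x_i(k)-\frac{v_i(k)}{s_0}\Big)-\frac{h^\top x^\circ}{s_0}.$$
The projections do not affect $w$, because $m_i^\top n_i=0$. Substituting \eqref{eq:pd} and using \eqref{eq:mode}, we find
\begin{align}\label{eq:w}
w(k+1)=(1+\alpha_ks_0)w(k)-\alpha_k\sum_i\big[\ell_in_i^\top(x_i(k)-x^\circ)+m_i^\top g_i(k)\big].
\end{align}
For $k\geq1$ we have $x_i(k)\in X_i$, so the last sum has modulus at most $c_1=\sum_i(|\ell_i|+c\|m_i\|)$.

Let $\sigma=\mathrm{Re}\,s_0$. The number $w(1)+h^\top x^\circ/s_0$ has a bound that depends on $c$ and the initial state but not on $x^\circ$. Since $h\neq0$, we can choose a real $x^\circ$ that guarantees $|w(1)|\geq2c_1/\sigma$. By induction, \eqref{eq:w} then gives
$$|w(k+1)|\geq(1+\sigma\alpha_k/2)|w(k)|,\qquad k\geq1 .$$
As $\alpha_k\leq c$, the modulus $|w(k)|$ grows exponentially in $t_k=\sum_{j<k}\alpha_j$, and $t_k\to\infty$.

Suppose the disagreement were bounded. Then $L\x(k)$ and $Q\x(k)$ would be bounded. By \eqref{eq:pd}, we would have $\vv(k)=O(1+t_k)$ and then $\x(k)=O(1+t_k^2)$. This contradicts the growth of $w(k)$.
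\pe

\begin{corollary}\label{cor:graph}
Suppose Assumption \ref{ass:graph} and \eqref{eq:steps} hold, $d\geq3$, and $Q=bL^2$ or $Q=bL$ with $b>0$. Then case 2) of Theorem \ref{thm:pd} occurs exactly when $\G$ is not reversible. Algorithm \eqref{eq:pd} solves every problem satisfying Assumption \ref{ass:convex} if and only if $a_{ij}=a_{ji}$ for all $i,j$.
\end{corollary}

\pb On $\{v\colon\pi^\top v=0\}$, write $L=L_s+L_a$, with $L_s$ self-adjoint and $L_a$ skew-adjoint for $\langle\cdot,\cdot\rangle_\pi$. Reversibility means $L_a=0$, and $L_s$ is positive definite by \eqref{eq:dirichlet}. The skew-adjoint part of $L^2$ is $L_sL_a+L_aL_s$. In an eigenbasis of $L_s$, one sees that it vanishes only if $L_a=0$. This proves the first claim.

If the weights are symmetric, then $\pi$ is uniform and part 1) applies. If they are not reversible, part 2) applies with $f_i=0$. If they are reversible but not symmetric, we may assume $\pi_1>\pi_2$. Take $X_i=\R^d$, $f_1(x)=\|x-e_1\|$, $f_2(x)=\beta\|x\|$ with $1<\beta<\pi_1/\pi_2$, and all other costs zero. The unique solution is $0$, but by part 1) the estimates converge to $e_1$.
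\pe

\begin{remark}
The normalized variant in \cite{zhu} also diverges on nonreversible digraphs. It divides $\alpha_k$ by a factor that is common to all agents, bounded away from zero, and bounded whenever the iterates are. Suppose its disagreement were bounded. If the normalized steps were summable, the last estimate in the proof of Theorem \ref{thm:pd} would make the iterates bounded, and then the steps could not be summable. So part 2) applies and gives a contradiction.
\end{remark}

\begin{remark}
The instability in case 2) persists for compact, well-conditioned data. Take $X_i=\{x\colon n_i^\top x\leq0,\ \|x\|\leq1\}$ and $f_i(x)=-n_i^\top x$. The costs are $2$-Lipschitz, $X$ contains a ball of radius $1/4$, and $(\x,\vv)=(0,0)$ is an optimal fixed point. Near this point, estimates that start on the planes $n_i^\top x=0$ stay on them, and \eqref{eq:w} with $x^\circ=0$ reads $w(k+1)=(1+\alpha_ks_0)w(k)$. Starting from $\vv=0$ and a small multiple of $(\mathrm{Re}\,m_i)_i$ or $(\mathrm{Im}\,m_i)_i$, we can make $w(0)\neq0$. The fixed point is therefore not Lyapunov stable.
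\end{remark}

One might hope to avoid this failure by a better linear design. To examine all linear protocols at once, we first carry Lemma \ref{lem:key} over to \eqref{eq:lti}.

\begin{lemma}\label{lem:diverge}
Let $d\geq3$, and suppose $s\mapsto K(1+s)$ satisfies the hypotheses of Lemma \ref{lem:key} for some $D$. For every $c>0$, there are slabs \eqref{eq:slab} such that $\limsup_k\|\x(k)\|^{1/k}>1$ along every trajectory of \eqref{eq:lti} with $\|\xi(0)\|\leq c$ and $\sup_k\|\g(k)\|\leq c$.
\end{lemma}

\pb Take $s_0$ so small that $z_0=1+s_0$ is not an eigenvalue of $A$. Note that $|z_0|>1$. If the conclusion fails, then $\hat\x$ and $\hat\g$ are analytic on $|z|>1$. Each $u_i(k)$ is a multiple of $n_i$, so $\sum_im_i^\top\hat u_i=0$. Insert \eqref{eq:transfer} and continue the resulting identity to $z_0$. By \eqref{eq:mode},
$$\sum_i\ell_in_i^\top\hat x_i(z_0)=\sum_im_i^\top\big(H(z_0)\hat\g(z_0)+z_0C(z_0I-A)^{-1}\xi(0)\big)_i .$$
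The right side is bounded independently of $x^\circ$. Since $x_i(k)\in X_i$, the left side differs from $h^\top x^\circ z_0/(z_0-1)$ by at most $\sum_i|\ell_i|\,|z_0|/(|z_0|-1)$. This is impossible when $|h^\top x^\circ|$ is large.
\pe

\medskip
The next theorem makes no structural assumption on the protocol. The expansions \eqref{eq:expansion} are derived from universality itself.

\begin{theorem}\label{thm:lti}
If a linear protocol is universal in $\R^d$ for some $d\geq3$, then the limits
\begin{align}\label{eq:R}
R_{ij}=\lim_{z\to1}(z-1)^2\,[K(z)^{-1}]_{ii}\,K_{ij}(z)
\end{align}
exist, and the matrix $R$ is symmetric positive semidefinite with kernel $\R\one$.
\end{theorem}

\pb Put $s=z-1$, $G=K^{-1}$ and $E=GH$. For $\xi(0)=0$, equation \eqref{eq:transfer} becomes
$$\hat\x=-G\hat\uu+E\hat\g .$$
When $\x$ and $\g$ are bounded, \eqref{eq:transfer} continues $\hat\uu$ meromorphically to $|z|>1$, and the identity holds there. We use two scalar test problems, placed in the first coordinate with the other coordinates free of costs and constraints. Limits are taken as $s\downarrow0$. Recall that $s\hat\x\to\lim_k\x(k)$ for every convergent sequence.

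For the first test, fix $j$ and $l$. Let $f_l(x)=x$ and $X_j=[0,\infty)$, with all other costs zero and all other sets equal to $\R$. Then $\x(k)\to0$ and $\hat\g=e_lz/s$, while $\hat\uu$ is a multiple of $e_j$. Hence there is a scalar function $\beta_{jl}$ with
\begin{align}\label{eq:test}
Ee_l=\beta_{jl}(s)\,Ge_j+o(1).
\end{align}

For the second test, let $X_i=\R$ and $f_i(x)=\sqrt{1+(x-1)^2}$ for all $i$. Then $\uu=0$, $\x(k)\to\one$ and $\g(k)\to0$. Thus $E(s\hat\g)\to\one$ although $s\hat\g\to0$. In particular, $E$ has a pole at $s=0$. Substituting \eqref{eq:test} shows that, for each $j$, a scalar multiple of $Ge_j$ tends to $\one$. The rational matrix $F$ with entries $F_{ij}=G_{ij}/G_{1j}$ is therefore well defined and tends to $\one\one^\top$.

Choose $l$ so that $Ee_l$ has a pole. The first row of \eqref{eq:test} gives $\beta_{jl}G_{1j}=E_{1l}+o(1)$, and hence
$$Ee_l=E_{1l}\,Fe_j+o(1)\qquad\mbox{for every }j .$$
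So $E_{1l}$ has a pole, and $E_{1l}(Fe_j-Fe_1)\to0$. These functions are rational, which forces $Fe_j-Fe_1=O(s^2)$. Consequently $Fw=O(s^2)$ whenever $\one^\top w=0$.

Now let $D=\mathrm{diag}(sG_{11},\dots,sG_{1N})$. Then $(DK)^{-1}=F/s$, which is the first expansion in \eqref{eq:expansion}. For $\one^\top w=0$ we have
\begin{align}\label{eq:range}
w=(sDK)\,(Fw/s^2),
\end{align}
and the last factor has a finite limit. So $sDK$ does not tend to zero, and $DK=s^{-\nu}(R+O(s))$ for some $\nu\geq1$ and $R\neq0$.

A universal protocol has bounded estimates on the slab problems with $f_i=0$. By Lemma \ref{lem:diverge}, it follows that $\nu=1$ and that $R$ is symmetric positive semidefinite. Letting $s\to0$ in $(sDK)F=s^2I$ gives $R\one=0$. By \eqref{eq:range}, the rank of $R$ is at least $N-1$. Finally, $R_{ij}=\lim s^2G_{1i}K_{ij}$, which equals \eqref{eq:R} because $G_{ii}/G_{1i}\to1$.
\pe

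\medskip
The matrix \eqref{eq:R} involves neither $B_g$ nor $\gamma$, so no choice of the gradient step size can repair its asymmetry. Its zero pattern gives an exact condition on the network. Let $\G_r$ be the undirected graph that joins two agents when each reaches the other in $\G$ within $r$ hops.

\begin{corollary}\label{cor:range}
For $d\geq3$, a universal linear protocol of range $r$ on $\G$ exists if and only if $\G_r$ is connected. In particular, none exists if $\G$ has no directed cycle of length between $2$ and $2r$.
\end{corollary}

\pb If $i\neq j$ and $R_{ij}\neq0$, then symmetry and \eqref{eq:R} give $K_{ij}\not\equiv0$ and $K_{ji}\not\equiv0$. So $i$ and $j$ are adjacent in $\G_r$. Since $R\one=0$, the indicator vector of each component of $\G_r$ lies in $\ker R$. There is therefore only one component.

Conversely, run PG-EXTRA with Metropolis weights on $\G_r$. On a connected undirected graph, with a step size small relative to the Lipschitz constant of the gradients, it converges to a solution of the composite convex problem \cite{pgextra}. It is the linear protocol \eqref{eq:extra} below, and the formula for $K$ given there shows that it has range $r$.
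\pe

\medskip
For specific methods, reciprocity is easy to test. Let $W$ be row stochastic and $W'$ column stochastic, both irreducible. Let $\pi$ and $\pi'$ be the probability vectors with $\pi^\top W=\pi^\top$ and $W'\pi'=\pi'$. For an arbitrary matrix $M$, consider $x_i(k)=P_{X_i}[y_i(k)]$ together with one of the recursions
\begin{align}
\y(k+1)&=\y(k)+W\x(k)-\tfrac12(I+W)\x(k-1)-M[\g(k)-\g(k-1)],\label{eq:extra}\\
\y(k+1)&=\y(k)+(W+W'-I)\x(k)-W'W\x(k-1)-M[\g(k)-\g(k-1)].\label{eq:track}
\end{align}
The first includes PG-EXTRA \cite{pgextra} and NIDS \cite{nids}. Without constraints and with $M=\alpha I$, the second is gradient tracking \cite{diging,pushpull} with the tracking variable eliminated.

\begin{corollary}
Let $d\geq3$. The divergence in Lemma \ref{lem:diverge} occurs for \eqref{eq:extra} whenever $\Pi W$ is not symmetric. It occurs for \eqref{eq:track} whenever $(I-W')(I-W)$ is not symmetric.
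\end{corollary}

\pb The two recursions have, respectively,
$$K(z)=\frac{(z-1)^2I+(z-\frac12)(I-W)}{z(z-1)},\qquad K(z)=\frac{(zI-W')(zI-W)}{z(z-1)} .$$
The inverses are $\one\pi^\top/s+O(1)$ and $(\pi^\top\pi')\one\one^\top/s+O(1)$. So \eqref{eq:expansion} holds with $\nu=1$. In the first case $D=\Pi$ and $R=\frac12\Pi(I-W)$. In the second, $D=(\pi^\top\pi')I$ and $R=(\pi^\top\pi')(I-W')(I-W)$.
\pe

\medskip
Corollary \ref{cor:range} leaves room for protocols that relay without limit, for example through a dynamic consensus filter. We now show that these cannot be designed independently of the network.

A \emph{ring rule} consists of real polynomial matrices $A(p)$, $B(p)$ and $C(p)$ of sizes $n\times n$, $n\times1$ and $1\times n$. On the directed ring with $N$ agents, substituting the shift $S$ for $p$ gives the matrices $A,B,C$ of \eqref{eq:lti}. Thus all agents run the same linear update on data received from their predecessors.

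\begin{theorem}\label{thm:ring}
Fix a ring rule and $d\geq4$. There are only finitely many $N$ for which some choice of $B_g$ and $\gamma$, possibly depending on $N$, makes the protocol universal in $\R^d$.
\end{theorem}

\pb Define
$$\kappa(z,p)=1-C(p)(zI-A(p))^{-1}B(p),\qquad q(z,p)=\frac{\kappa(z,p)}{\kappa(z,1)},$$
so that $K(z)=\kappa(z,S)$. Call $N$ \emph{good} if the protocol can be made universal. Let $N$ be good, and let $p\neq1$ satisfy $p^N=1$.

We first show that $q(\cdot,p)$ has a pole of order exactly two at $z=1$. All diagonal entries of $K^{-1}$ equal $G_{11}=\frac1N\sum_{\omega^N=1}1/\kappa(z,\omega)$. By Theorem \ref{thm:lti}, for each $N$th root of unity $\omega\neq1$, the function $s^2G_{11}\kappa(z,\omega)$ tends to a positive eigenvalue $r_\omega$ of $R$. Hence $1/\kappa(z,\omega)=O(s^2)G_{11}$ for these $\omega$, and so $1/\kappa(z,1)=(N+O(s^2))G_{11}$. It follows that $s^2q(z,p)\to Nr_p>0$.

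Next we show that $q(\cdot,p)$ takes no negative value on $|z|>1$. Suppose it does. It is then nonconstant, since $q(\infty,p)=1$. By the open mapping theorem, it takes negative values at infinitely many points of $|z|>1$. Choose such a point $z_0$ that is not a zero or pole of $\kappa(\cdot,1)$ or $\kappa(\cdot,p)$. Define $\theta>0$ by $\kappa(z_0,1)+\theta^2\kappa(z_0,p)=0$. Identify $\R^4$ with $\C^2$, leave any further coordinates free, and take
$$f_j=0,\qquad X_j=\{(x',x'')\in\C^2\colon|x''-\theta p^{-j}(x'-c)|\leq1\},$$
where $c>0$. These sets share the interior point $(c,0)$, so the estimates are bounded.

The set $X_j$ is invariant under translations along the complex line spanned by $(1,\theta p^{-j})$. The residual $u_j$ is orthogonal to this line, which means $u_j'+\theta p^ju_j''=0$. Summing over $j$ and using \eqref{eq:transfer}, we get, on $|z|>1$,
$$\kappa(z,1)\sum_j\hat x_j'+\theta\kappa(z,p)\sum_jp^j\hat x_j''=0 .$$
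Feasibility gives $\sum_jp^jx_j''(k)=\theta\sum_jx_j'(k)-\theta Nc+\delta(k)$ with $|\delta(k)|\leq N$. Substitute this and set $z=z_0$. The terms containing $\sum_j\hat x_j'$ cancel, leaving
$$\theta Nc\,\frac{z_0}{z_0-1}=\hat\delta(z_0).$$
The right side is bounded independently of $c$, so a large $c$ gives a contradiction. By the open mapping theorem, $q(\cdot,p)$ also has no zero or pole in $|z|>1$. Its principal square root is therefore analytic there, with positive real part.

Now suppose that infinitely many $N$ are good. The corresponding roots of unity are dense in the unit circle. Since $\kappa(z,p)=1-\sum_{j\geq1}C(p)A(p)^{j-1}B(p)z^{-j}$, the formal square root of $q$ has the form
$$\rho(z,p)=1+\sum_{j\geq1}c_j(p)z^{-j},$$
where each $c_j$ is a polynomial in $p$ and $c_j(1)=0$. On the dense set just described, $\mathrm{Re}\,\rho\geq0$, and (F4) gives $|c_j(p)|\leq2$. By continuity, the coefficient bound holds for all $|p|=1$. For fixed $|z|>1$, the series thus converges uniformly in $p$, and $\mathrm{Re}\,\rho\geq0$ on the whole circle. By \eqref{eq:herglotz}, the limit
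$$\tau(p)=\tfrac12\lim_{z\downarrow1}(z-1)\rho(z,p)$$
exists for every $|p|=1$ and is real and nonnegative.

The function $q$ is rational in $(z,p)$. Its order at $z=1$ is therefore the same for all but finitely many $p$, and the first step shows that it is a pole of order two. Hence $\tau(p)>0$ for all but finitely many $p$.

For fixed $z>1$, the function $\rho(z,\cdot)$ is a uniform limit of polynomials in $p$, so its Fourier coefficients of negative index vanish. By \eqref{eq:herglotz} and dominated convergence, the same holds for $\tau$. Since $\tau$ is real, its coefficients of positive index vanish too. So $\tau$ equals a constant $\tau_0>0$ almost everywhere. By \eqref{eq:herglotz} and continuity in $p$,
$$\mathrm{Re}\,\rho(z,p)\geq\tau_0\frac{z+1}{z-1}\qquad\mbox{for all }z>1\mbox{ and }|p|=1 .$$
At $p=1$ the left side equals $1$. Letting $z\downarrow1$ gives a contradiction.
\pe

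\begin{remark}
The direction of the ring is used only in the claim that $c_j$ contains no negative powers of $p$. On undirected rings this claim fails, and PG-EXTRA is universal for every $N$. Each single directed ring also has a universal rule, namely PG-EXTRA with $W=(I+S+\dots+S^{N-1})/N$. So ``finitely many'' cannot be replaced by ``no'' in Theorem \ref{thm:ring}.
\end{remark}

\section{Example}\label{sec:ex}

We compute the growing mode for an almost undirected triangle. Let $N=3$ and $L=2I-(1+\eta)S-(1-\eta)S^2$ with $0\leq\eta<1$. This digraph is weight balanced. The nonzero eigenvalues of $L$ are $\lambda=3-\mathrm{i}\sqrt3\,\eta$ and $\bar\lambda$. Consider \eqref{eq:pd} with $Q=L^2$ and $f_i=0$, and put $\chi_\lambda(s)=s^2+a\lambda s+\lambda^2$. Without constraints, the disagreement modes are the roots of $\chi_\lambda$ and $\chi_{\bar\lambda}$. These are stable for small $\eta$, so the obstruction found in \cite{gc} is absent.

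Now impose the slabs \eqref{eq:slab} with
$$n_j=\big(\theta\cos\tfrac{2\pi j}3,\ \theta\sin\tfrac{2\pi j}3,\ 1\big)^\top .$$
Let $G=(sI+aL+L^2/s)^{-1}$. As in Lemma \ref{lem:key}, we seek $s$ for which the matrix
$$[G_{ij}\,n_i^\top n_j]=(1-\theta^2/2)\,G+(\theta^2/2)(\mathrm{tr}\,G)\,I$$
is singular. Its eigenvalue associated with $\lambda$ vanishes when
$$s^2+\frac{\theta^2}2\chi_\lambda(s)\Big(1+\frac{s^2}{\chi_{\bar\lambda}(s)}\Big)=0 .$$
The left null vector is then a nonconstant Fourier vector, for which $h\neq0$. Substituting $s=\theta\zeta$ and applying the implicit function theorem gives a root $s_0=\mathrm{i}\lambda\theta/\sqrt2-a\lambda\theta^2/4+O(\theta^3)$. Hence
$$\mathrm{Re}\,s_0=\sqrt{\tfrac32}\,\eta\,\theta-\tfrac34\,a\,\theta^2+O(\theta^3).$$
The consensus gain $a$ damps the oscillation at second order in the angle $\theta$, while the asymmetry $\eta$ drives it at first order. For every $\eta>0$ and every $a$, a small enough angle therefore gives $\mathrm{Re}\,s_0>0$.

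\section{Conclusion}\label{sec:con}

For problems with private constraints in dimension at least three, we have determined the digraphs on which the projected primal-dual $\e$-subgradient method always works. We have shown that the same reciprocity condition is necessary for every universal linear protocol. In dimension at least four, no fixed linear rule is universal on infinitely many directed rings. A method for all digraphs must therefore adapt its linear part to the network or leave the class \eqref{eq:lti}, for example through time-varying or nonlinear updates. Dimensions one and two, and protocols with several projections per iteration, are not settled here.

\end{document}
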